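# Communication Range Sets the Regret Exponent in Networked Control with Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In networked linear quadratic control with predictions, each subsystem acts on the states and disturbance predictions within $\kappa$ hops. Known bounds charge a locality loss at every time step, so they grow linearly in the horizon $T$. We study the best regret that any controller with this information can achieve. Predictions cover the whole horizon, and their cumulative squared error at each node is at most a known $\varepsilon\le T$.

For uniformly stabilizable networks of sub-exponential growth with an actuator at every node, and all sufficiently large $\kappa$, we construct a controller with regret $O(1+\varepsilon^{1-\theta}T^{\theta})$ per node. Here $\theta\to0$ as $\kappa\to\infty$, and the constant depends on $\kappa$ but not on the network size. The controller is nonlinear and sends codewords through the plant, with the prediction error acting as channel noise. For large homogeneous lattices with nearest-neighbor state coupling, a lower bound over all controllers shows that the optimal exponent is $\Theta(1/\kappa)$. For a family of chains coupled through the cost, it is exactly $1/(\kappa+1)$.

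***Keywords—*** Networked control systems, Predictive control, Minimax regret, Implicit communication.

## 1 Introduction

Wu, Yu and Li [1] study a network in which every subsystem holds a prediction of its own disturbances over the whole horizon and shares it with its $\kappa$-hop neighbors. Their framework, PredSLS, synthesizes affine controllers with localized closed-loop maps. They bound its dynamic regret in terms of the range $\kappa$ and the cumulative prediction error $\varepsilon$, and use the bound to choose $\kappa$.

That bound adds a prediction loss to a locality loss. The locality loss is paid at every step, however accurate the predictions are. The same is true of bounds for truncated controllers [2–5]. These results concern particular designs, so they do not show what the information constraint itself costs.

In the model of [1], a prediction has a second use. A node that subtracts its neighbor's predicted disturbance from that neighbor's state transition sees the effect of the inputs, up to the prediction error. Accurate predictions therefore make the plant a low-noise channel. Long predictions leave time to use this channel before the information is needed. This suggests the following question.

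<p align="center"><i>What is the least dynamic regret of any κ-localized controller, and how do range and prediction error combine to determine it?</i></p>

We give three results.

1. **Sublinear regret at a fixed range.** Under Assumptions 1 and 2 below, every sufficiently large $\kappa$ admits regret $O(N(1+\varepsilon^{1-\theta}T^\theta))$ on $N$ nodes. Here $\theta=O(\log V(\kappa)/\kappa)$, where $V$ bounds the size of balls. On grids, $\theta=O(1/\kappa)$ (Theorem 4.1).

2. **A lower bound over all controllers.** On every sufficiently large lattice plant (Definition 1), every $\kappa$-localized controller has regret $\Omega(N\varepsilon^{1-\theta}T^\theta)$ with $\theta=1/(\kappa+3)$, for large $T$ and $2^{-T}\le\varepsilon\le T$ (Theorem 4.2). This class includes long chains of the type simulated in [1]. On these plants, PredSLS and all controllers of bounded gain have regret $\Omega(NT)$ even with exact predictions (Proposition 2).

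3. **An exact exponent.** For a fixed cost-coupled chain with $N\ge2\kappa+4$ and $1\le\varepsilon\le T$, the minimax regret has order $\varepsilon^{\kappa/(\kappa+1)}T^{1/(\kappa+1)}$, up to a factor $\log^2T$ (Theorem 5.1).

**Table 1.** Regret bounds at a fixed range.

| | Xu et al. [4] | Wu et al. [1] | This paper |
|---|---|---|---|
| Predictions | Finite window | Whole horizon | Whole horizon |
| Controller | Truncated MPC | Affine | Nonlinear |
| Growth in $T$ at fixed error | $T$ | $T$ | $T^{O(1/\kappa)}$ on grids |
| Lower bound over all controllers | — | — | $T^{1/(\kappa+3)}$ on lattice plants |

### Related Work

**Locality in networked control.** Losses that decay with $\kappa$ are known for truncated LQR [2, 3] and truncated predictive control [4]. Zhou and Matias [5] recently obtained size-independent bounds of this kind for system level synthesis, and the tutorial [6] revisits the model of [1]. Lin et al. [7] prove a lower bound in the communication radius for networked online convex optimization. A lower bound in our setting must also account for information that travels through the plant.

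**Implicit communication.** Signaling through the plant goes back to Witsenhausen [8]. Quantization-based signaling and information-theoretic lower bounds were developed for two-controller problems in [9–11]. Miller and Davison [12] showed that decentralized periodic controllers can approach centralized LQR performance on strongly connected plants. Chen and Gündüz [13] treat an LQG plant as a channel and use it to convey a target state from a leader to a follower. The idea of signaling is due to these works. Our contribution is its quantitative limit in a network with persistent disturbances.

**Tools.** Our controller combines modulo precoding [14], Gilbert–Varshamov packing, ball carving [15], restricted additive Schwarz iteration [16], and finite-rate refinement as in [17]. The entropy identity in the lower bound is familiar from source coding with feed-forward [18]. Section 5 uses two-way network coding [19].

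**Notational conventions.** We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms and the operator norms they induce. For a node set $X$, $\mathcal N^r(X)$ is its $r$-hop neighborhood and $\mathbf 1_X$ is the projection onto its coordinates. A matrix has *range* $r$ if it links only nodes at distance at most $r$. Positive constants $c,C$ may change from line to line. They never depend on $T$ or $\varepsilon$, and they depend on $N$ only in Theorem 5.1.

## 2 Preliminaries and Problem Setup

Node $i$ of an undirected graph $\mathcal G$ on $N$ nodes has state $x^i_t\in\mathbb R^{n_i}$ and input $u^i_t\in\mathbb R^{m_i}$. The dynamics and cost are
$$x_{t+1}=Ax_t+Bu_t+w_t,\quad x_0=0,\qquad J=\sum_{t=0}^{T-1}\big(x_{t+1}^\top Qx_{t+1}+u_t^\top Ru_t\big).$$
This is the problem of [1] with terminal weight $Q$.

### 2.1 Assumptions

**Assumption 1 (Growth).** $|\mathcal N^r(i)|\le V(r)$ for all $i,r$, where $V\ge2$ is integer-valued and nondecreasing, and $\log V(r)/r\to0$.

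**Assumption 2 (Regularity).** There are $\nu,L\ge1$ and $\gamma\in(0,1)$ such that:

1. $n_i,m_i\le\nu$. The matrices $A,B,Q,R$ have range one and norm at most $L$, and $Q,R\succeq I/L$.
2. Some gain $K_{\rm s}$, not necessarily local, satisfies $\|K_{\rm s}\|\le L$ and $\|(A+BK_{\rm s})^t\|\le L\gamma^t$ for all $t$.
3. Every node has an input whose column in $B$ is nonzero, and every nonzero entry of $B$ has modulus at least $1/L$.

We do not assume open-loop stability, invertibility of $B$, or localizability.

**Definition 1 (Lattice plant).** Let $\mathcal G$ be a $d$-dimensional grid, either a box or a torus, with adjacency matrix $\mathsf A$. A *lattice plant* has scalar subsystems, $Q=R=I$, and
$$A=a_0I+a_1\mathsf A,\qquad B=b_0I+b_1\mathsf A,\qquad a_1\ne0,\quad (b_0,b_1)\neq(0,0).$$
We require $|a_0+a_1s|<1$ whenever $s\in[-2d,2d]$ and $b_0+b_1s=0$.

Lattice plants satisfy both assumptions uniformly in $N$. Indeed, take $K_{\rm s}=k(\mathsf A)$, where $k(s)=0$ near a zero of $b_0+b_1s$ in $[-2d,2d]$ and $k(s)=-(a_0+a_1s)/(b_0+b_1s)$ elsewhere. The chain in [1] has $a_0=b_0=1$ and $a_1=b_1=1/2$.

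### 2.2 Problem Statement

A disturbance $w$ and a prediction $\widehat w$ are *admissible* if
$$\|w\|_\infty\le1,\qquad\|\widehat w\|_\infty\le1,\qquad \max_i\sum_{t=0}^{T-1}\|w_t^i-\widehat w_t^i\|^2\le\varepsilon .$$
A general amplitude bound follows by scaling. A controller is *$\kappa$-localized* if
$$u_t^i=\pi_t^i\big(x^j_0,\dots,x^j_t,\ \widehat w^j_0,\dots,\widehat w^j_{T-1}:\ j\in\mathcal N^\kappa(i)\big)\tag{1}$$
for Borel maps $\pi^i_t$, which may depend on the model, $T$ and $\varepsilon$.

**Performance benchmark.** Let $J^\star$ be the least cost achievable with full knowledge of $w$. The minimax dynamic regret is
$$\mathrm{DR}^\star_\kappa(T,\varepsilon)=\inf_\pi\ \sup_{(w,\widehat w)\text{ admissible}}\big(J(\pi)-J^\star\big).$$

**Remark 1 (Information).** In (1), only states and predictions are shared, as in the truncated controllers of [1, 4]. Our upper bounds remain valid if nodes can exchange more. The lower bounds in Theorems 4.2 and 5.1 do not cover nodes that forward arbitrary messages or read their neighbors' inputs exactly. The PredSLS realization exchanges internal states, so Proposition 2 treats it separately.

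## 3 A Signaling Controller

The controller computes a near-optimal plan for the future while executing its plan for the present. Assumptions 1 and 2 are in force throughout this section. The lemmas are proved in Appendix A.

### 3.1 The Centralized Solution

Put $z=(x_{t+1},u_t)_{t<T}$. Write $J=z^\top Gz$ and $(Ez)_t=x_{t+1}-Ax_t-Bu_t$. The optimal trajectory $z^\star(w)$ and its multiplier $\lambda$ solve
$$H_T\begin{bmatrix}z\\ \lambda\end{bmatrix}=\begin{bmatrix}0\\-w\end{bmatrix},\qquad H_T=\begin{bmatrix}G&-E^\top\\-E&0\end{bmatrix}.\tag{2}$$
We assign $(x_{t+1},u_t,\lambda_{t+1})$ to time $t$. The following facts are essentially known [2, 20].

**Lemma 1.** With constants depending only on $V,\nu,L,\gamma$:

(a) If $Ez=w$, then $J-J^\star=(z-z^\star(w))^\top G(z-z^\star(w))$.

(b) $\|H_T^{-1}\|\le C$. Its entries linking node $i$ at time $t$ with node $j$ at time $s$ have modulus at most $C\rho^{d_{\mathcal G}(i,j)+|t-s|}$, where $\rho<1$.

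(c) There is a gain $K$ of bounded range $r_0$ with $\|K\|\le C$ and $\|(A+BK)^t\|\le C\gamma_1^t$, where $\gamma_1<1$.

By (b) and Assumption 1, $\|H_T^{-1}\|_\infty\le C$. We enlarge $r_0$ so that, in each row of $H_T^{-1}$, the entries at spatial distance greater than $r_0$ have absolute sum at most $1/(8\|H_T\|_\infty)$. This choice is uniform in $N$ and $T$.

### 3.2 The Plant as a Broadcast Channel

**Lemma 2 (Broadcast).** Let $\varepsilon>0$, $n\ge1$, $\beta\ge0$, and $\delta=9\cdot2^\beta\sqrt{\varepsilon/n}$.

(a) The torus $(\mathbb R/\delta\mathbb Z)^n$ contains at least $2^{\beta n}$ points at pairwise distance greater than $2\sqrt\varepsilon$.

(b) Let $\chi=V(4)$. In any $\chi n$ consecutive steps, every node can deliver up to $\beta n$ bits without error to all nodes within distance $\kappa-2$. Each input coordinate is changed by at most $L\delta$ from its nominal value, which may be arbitrary.

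### 3.3 Spatial Decomposition

The amplitude $\delta$ is exponential in the bit rate, so the rate must be kept small. We transmit only data on cluster boundaries, and we share that work among all nodes of a cluster.

**Definition 2.** Given a partition of the nodes into clusters $\mathcal C$, let $\Gamma$ be the set of nodes with a neighbor in another cluster. It is an *$(\ell,\varphi)$-partition* if $\Gamma$ is a disjoint union of sets $\Gamma_{\mathcal C}$ such that $|\Gamma_{\mathcal C}|\le\varphi|\mathcal C|$ and $\mathcal C\cup\Gamma_{\mathcal C}$ has diameter at most $\ell$ in $\mathcal G$.

**Lemma 3 (Partitions).** For every integer $s\ge1$, $\mathcal G$ has a $(2s+2,\ V(1)\log V(s)/s)$-partition. A $d$-dimensional grid has a $(2ds,\ 2d/s)$-partition.

**Lemma 4 (Low-rate solver).** Suppose $\mathcal G$ has an $(\ell,\varphi)$-partition and $\kappa\ge3\ell+2r_0+3$. Let $T'\le T$, $m\ge0$, and $f=(0,-\widehat w)$ restricted to times below $T'$. There is a protocol of $m$ rounds with the following properties.

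- In each round, each node broadcasts at most $\lceil12\nu\varphi T'\rceil$ bits to distance $\kappa-2$.
- Afterwards, each node $i$ knows the restriction to $\mathcal N^{r_0}(i)$ of a common vector $\widetilde y$ with $\|\widetilde y-H_{T'}^{-1}f\|_\infty\le C2^{-m}$.

### 3.4 Implementation

Fix such a partition with $\varphi>0$, and put $\alpha=200\nu\chi\varphi$. For $\tau=1,2,4,\dots$, let $m(\tau)$ be the largest integer $m\ge1$ with
$$m\le\tau/\chi,\qquad 4^{(1+2\alpha)m}\le\tau/\varepsilon.\tag{3}$$
Set $m(\tau)=0$ if there is no such integer or if $\tau<1/\varphi$.

> **Algorithm 1.** Apply $u_t=Kx_t+v_t+\zeta_t$, where $v$ is the plan, $\zeta$ is the signaling perturbation, and $v_0=v_1=0$. For each $\tau=1,2,4,\dots$ with $2\tau<T$:
>
> 1. During $[\tau,2\tau)$, run $m=m(\tau)$ rounds of Lemma 4 with $T'=\min(T,8\tau)$. Implement each round by Lemma 2 with $n=\lfloor\tau/(\chi m)\rfloor$ and $\beta=\alpha m$. At unused steps, $\zeta_t=0$.
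> 2. For $t\in[2\tau,4\tau)$ with $t<T$, set $v_t=\widetilde u_t-K\widetilde x_t$, where $(\widetilde x,\widetilde u)$ is the primal part of $\widetilde y$.

## 4 Performance Analysis

### 4.1 Upper Bound

**Proposition 1.** Suppose Assumptions 1 and 2 hold, $\mathcal G$ has an $(\ell,\varphi)$-partition, and $\kappa\ge3\ell+2r_0+3$. For $0<\varepsilon\le T$, Algorithm 1 is $\kappa$-localized and
$$J-J^\star\le CN\big(1+\varepsilon^{1-\theta}T^\theta\big),\qquad\theta=\frac{2\alpha}{1+2\alpha}.$$
The constant depends only on $V,\nu,L,\gamma,\varphi$.

**Theorem 4.1 (Achievable regret).** Under Assumptions 1 and 2, there is $\kappa_0=\kappa_0(V,\nu,L,\gamma)$ such that, for $\kappa\ge\kappa_0$ and $0\le\varepsilon\le T$,
$$\mathrm{DR}^\star_\kappa(T,\varepsilon)\le C_\kappa N\big(1+\varepsilon^{1-\theta}T^\theta\big),\qquad \theta=c_0\frac{\log V(\kappa)}{\kappa}<1.$$
The constant $C_\kappa$ is independent of $N,T,\varepsilon$, and $c_0$ depends only on $\nu$ and $V(4)$. On a $d$-dimensional grid one may take $\theta=c_0/\kappa$, with constants that also depend on $d$.

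Both proofs are in Appendix B. The plant matrices affect $\kappa_0$ and $C_\kappa$, but they do not affect the exponent.

### 4.2 Lower Bounds

**Theorem 4.2 (Unavoidable regret).** Fix the dimension and coefficients of a lattice plant, and fix $\kappa\ge0$. There are $n_0,T_0,c_\kappa>0$ such that, if every side of the grid is at least $n_0$, $T\ge T_0$, and $2^{-T}\le\varepsilon\le T$, then
$$\mathrm{DR}^\star_\kappa(T,\varepsilon)\ge c_\kappa N\,\varepsilon^{1-\frac1{\kappa+3}}\,T^{\frac1{\kappa+3}}.$$

The proof is in Appendix C. It uses a fixed distribution with independent uniform prediction errors, so it also bounds the expected regret of randomized controllers.

**Corollary 4.1 (Regret exponent).** For a lattice plant with $\kappa\ge\kappa_0$ and all sides at least $n_0$, and for any fixed $\varepsilon>0$,
$$\frac1{\kappa+3}\le\liminf_{T\to\infty}\frac{\log\mathrm{DR}^\star_\kappa}{\log T}\le\limsup_{T\to\infty}\frac{\log\mathrm{DR}^\star_\kappa}{\log T}\le\frac{c_0}\kappa .$$

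**Remark 2 (Persistent errors).** Take $\varepsilon=\sigma^2T$ on the same plants. The long-run minimax regret per node and step lies between $c\,\sigma^{2-2/(\kappa+3)}$ and $C\sigma^{2-2c_0/\kappa}$. A centralized controller achieves $O(\sigma^2)$. Thus a limited range lowers the power of the prediction error, but leaves no positive floor as $\sigma\to0$. The minimax regret is also nonincreasing in $\kappa$ by definition, so non-monotonicity such as that observed in [1] depends on the chosen design.

The next result shows that the linear growth in earlier bounds is real for the corresponding kinds of controller.

**Proposition 2 (Linear regret).** Take the plant and horizon of Theorem 4.2, with exact predictions.

(a) Suppose each closed-loop input $u^i$ depends only on the disturbances in $\mathcal N^\kappa(i)$. Then the worst-case regret is at least $c_\kappa NT$.

(b) Suppose a controller has the form (1) and, for fixed predictions, each map from observed state sequences to $u^i$ is $\Lambda$-Lipschitz in the Euclidean norm. Then the worst-case regret is at least $c_\kappa NT/(1+\Lambda^2)$.

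Part (a) covers PredSLS at any fixed range. Part (b) covers the truncated controllers TC and PTC of [1], and shows that sublinear regret requires a sensitivity that grows with $T$.

## 5 Case Study: An Exact Exponent

**Theorem 5.1.** Let $\mathcal G$ be a path with scalar subsystems, $A=0$ and $B=R=I$. Let $Q\succ0$ be tridiagonal with nonzero entries next to the diagonal. Suppose $\kappa\ge1$ and $N\ge2\kappa+4$. For all sufficiently large $T$ and all $1\le\varepsilon\le T$,
$$c\,\varepsilon^{\frac\kappa{\kappa+1}}T^{\frac1{\kappa+1}}\le\mathrm{DR}^\star_\kappa(T,\varepsilon)\le C\,\varepsilon^{\frac\kappa{\kappa+1}}T^{\frac1{\kappa+1}}\log^2T.$$
The constants depend on $N$, $Q$ and $\kappa$.

The proof is in Appendix D. To interpret the exponent, note that a node needs one real number per step from each side, and it observes $\kappa$ nodes on that side. Signals of amplitude $\eta$ over noise $\sigma$ carry about $\kappa\log(\eta/\sigma)$ bits, while accuracy $\eta$ requires about $\log(1/\eta)$ bits. These balance at $\eta=\sigma^{\kappa/(\kappa+1)}$.

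## 6 Conclusion and Future Directions

On large lattice plants with full-horizon predictions and a fixed error budget, the minimax regret grows as $T^{\Theta(1/\kappa)}$. The construction establishes what is possible with the available information. It relies on an exact model, exact state measurements, a known error bound, and codes for which we give no efficient decoder.

Several questions remain. We have not determined the constant in the lattice exponent, or whether affine controllers of large gain can attain its order. It is also open whether the exponent tends to zero on expanders, uniformly in their size.

## Appendix A: Proofs for Section 3

### A.1 Proof of Lemma 1

(a) The cross term vanishes because $Gz^\star=E^\top\lambda$ and $E(z-z^\star)=0$.

(b) The feedback $K_{\rm s}$ gives a right inverse of $E$ with bounded norm, so $EE^\top\succeq cI$. The Schur complement formula then bounds the inverse of $H=H_T$. Since $H$ is symmetric,
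$$H^{-1}=\frac{H}{\|H\|^2}\sum_{k\ge0}\Big(I-\frac{H^2}{\|H\|^2}\Big)^k .$$
The $k$th term has norm at most $C(1-c)^k$. It links only coordinates with $\max(d_{\mathcal G}(i,j),|t-s|)\le2k+1$. This proves the decay.

(c) The disturbance $w_0=Ax$, followed by zeros, has the same effect as an initial state $x$. Hence the first optimal feedback gain at horizon $T$ is a block of $H_T^{-1}$ multiplied by $-A$. These gains converge to the LQR gain $K^\star$, whose entries therefore have modulus at most $C\rho^{d_{\mathcal G}(i,j)}$.

Bounding row and column sums with Assumption 1 shows that $\|K^\star\|\le C$. It also shows that the range-$r$ truncations of $K^\star$ converge to it in norm, uniformly in $N$. The Riccati solution satisfies $I/L\preceq P\preceq CI$ and $(A+BK^\star)^\top P(A+BK^\star)\preceq P-Q$. A truncation $K$ of sufficiently large constant range therefore satisfies
$$(A+BK)^\top P(A+BK)\preceq P-Q/2\preceq(1-c)P.\qquad\blacksquare$$

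### A.2 Proof of Lemma 2

(a) Take a maximal set with the stated separation. The closed balls of radius $2\sqrt\varepsilon$ around its points cover the torus. Each has volume at most $(8\pi e\,\varepsilon/n)^{n/2}\le(9\sqrt{\varepsilon/n})^n$, while the torus has volume $\delta^n$.

(b) For each node $j$, choose an input coordinate $a(j)$ of $j$ and a state coordinate $k(j)$ with $B_{k(j),a(j)}\ne0$. The owner of $k(j)$ is within one hop of $j$. Thus row $k(j)$ of $A$ and of $B$ involves only nodes within two hops of $j$.

Color the nodes greedily with $\chi$ colors so that distinct nodes of the same color are at distance at least five. Give each color $n$ steps. Rows chosen by different nodes of one color involve disjoint sets of inputs.

During its steps, node $j$ sends a codeword from (a). Let $\omega$ be the current symbol. For every input coordinate $a$ with $B_{k(j),a}\ne0$, its owner adjusts it so that
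$$B_{k(j),a}\,u_{t,a}\equiv\begin{cases}\omega,&a=a(j),\\0,&a\ne a(j),\end{cases}\pmod\delta.$$
This requires a change of at most $L\delta$, and only $j$ needs to know $\omega$. Every node within distance $\kappa-2$ of $j$ can compute
$$(x_{t+1}-Ax_t-\widehat w_t)_{k(j)}\equiv\omega+(w_t-\widehat w_t)_{k(j)}\pmod\delta.$$
Over the $n$ steps the error has norm at most $\sqrt\varepsilon$, so nearest-codeword decoding is exact. ∎

### A.3 Proof of Lemma 3

Choose a node of the remaining graph, initially $\mathcal G$. Let $D_k$ be its ball of radius $k$ in that graph. Since $|D_s|\le V(s)$, some $k<s$ satisfies $|D_{k+1}|\le V(s)^{1/s}|D_k|$. Remove the cluster $\mathcal C=D_{k+1}$ and repeat. Its shell $Z_{\mathcal C}=D_{k+1}\setminus D_k$ satisfies
$$|Z_{\mathcal C}|\le\big(1-V(s)^{-1/s}\big)|\mathcal C|\le\frac{\log V(s)}s|\mathcal C|.$$
An edge between two clusters has an endpoint in the shell of the earlier one. Each node of $\Gamma$ therefore lies in some $\mathcal N^1(Z_{\mathcal C})$, and we assign it to one such $\mathcal C$. This gives the first claim.

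On a grid, cut each side of length at least $s$ into intervals with between $s$ and $2s$ points, and leave shorter sides uncut. Take products of intervals as clusters, with $\Gamma_{\mathcal C}=\Gamma\cap\mathcal C$. ∎

### A.4 Proof of Lemma 4

**Step 1: A residual supported on the boundary.** Write $H=H_{T'}$ and define
$$S=\sum_{\mathcal C}\mathbf 1_{\mathcal C}H^{-1}\mathbf 1_{\mathcal N^{r_0}(\mathcal C)},\qquad M=I-HS.$$
The matrix $S$ has range $\ell+r_0$. The choice of $r_0$ gives $\|M\|_\infty\le\|H\|_\infty\|H^{-1}-S\|_\infty\le1/8$.

If $i\in\mathcal C\setminus\Gamma$, then $\mathbf 1_iH=\mathbf 1_iH\mathbf 1_{\mathcal C}$. Hence $\mathbf 1_iHS=\mathbf 1_iHH^{-1}\mathbf 1_{\mathcal N^{r_0}(\mathcal C)}=\mathbf 1_i$. Every vector in the image of $M$ is therefore supported on $\Gamma$.

**Step 2: Quantized refinement.** Set $q_0=f$ and $f_1=Mf$. For $k\ge1$, obtain $q_k$ by rounding $f_k$ toward zero to multiples of $2^{-k-2}$, and put
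$$f_{k+1}=f_k-q_k+Mq_k=f-HS\sum_{l=0}^kq_l.\tag{4}$$
By induction, for $k\ge1$ the vectors $f_k,q_k$ are supported on $\Gamma$ and $\|f_k\|_\infty\le2^{-k}$. The induction step is $2^{-k-2}+2^{-k}/8\le2^{-k-1}$. Each entry of $q_k$ thus takes one of nine values and needs four bits.

Let $\widetilde y=S\sum_{l\le m}q_l$. By (4), $H^{-1}f-\widetilde y=H^{-1}f_{m+1}$, which gives the error bound.

**Step 3: Communication.** In round $k$, the nodes of $\mathcal C$ broadcast $q_k|_{\Gamma_{\mathcal C}}$, dividing its bits evenly among themselves. A node carries at most $3\nu T'$ coordinates, so each sends at most $\lceil12\nu\varphi T'\rceil$ bits.

By (4), a node of $\mathcal C$ can compute this message from $q_0,\dots,q_{k-1}$ within distance $2\ell+r_0+1$ of itself. It reads $q_0$ from the predictions. The senders of the other values lie within distance $3\ell+r_0+1\le\kappa-2$.

Finally, computing $\widetilde y$ on $\mathcal N^{r_0}(i)$ requires only predictions and senders within distance $2\ell+2r_0\le\kappa-2$ of $i$. ∎

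## Appendix B: Proofs of the Upper Bounds

### B.1 Proof of Proposition 1

**Step 1: The messages fit.** Suppose $m=m(\tau)\ge1$. The rounds take $m\chi n\le\tau$ steps, and $n\ge\tau/(2\chi m)$. Since $\tau\ge1/\varphi$,
$$\beta n\ge100\nu\varphi\tau\ge96\nu\varphi\tau+1\ge\lceil12\nu\varphi T'\rceil.$$
Lemmas 2 and 4 therefore apply, and the controller has the form (1). Using $m\le C4^{\alpha m}$ and (3), the signaling amplitude satisfies
$$\delta^2\le162\chi m\,4^{\alpha m}\varepsilon/\tau\le C4^{2\alpha m}\varepsilon/\tau\le C4^{-m}.\tag{5}$$
Maximality in (3) gives, also when $m(\tau)=0$,
$$4^{-m(\tau)}\le C\big((\varepsilon/\tau)^{1-\theta}+4^{-\tau/\chi}\big).\tag{6}$$
The case $\tau<1/\varphi$ is absorbed in the constant.

**Step 2: The plan is accurate.** Let $y$ solve (2) at horizon $T$ with disturbance $\widehat w$, so that $\|y\|_\infty\le C$. The matrix $H_{T'}$ is the principal submatrix of $H_T$ on times below $T'$. Hence the restriction of $y$ solves the horizon-$T'$ system up to a bounded residual at time $T'-1$. This residual vanishes if $T'=T$. By Lemma 1(b), the two solutions differ by at most $C\rho^\tau$ at times below $4\tau$.

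Define $v_t^\star(w)=u_t^\star(w)-Kx_t^\star(w)$. Lemma 4 now gives
$$\|v_t-v_t^\star(\widehat w)\|_\infty\le C\big(2^{-m(\tau)}+\rho^\tau\big),\qquad t\in[2\tau,4\tau),\ t<T.$$
For $t=0,1$ the error is at most $C$. Summing over powers of two and using (5) and (6),
$$\|v+\zeta-v^\star(\widehat w)\|^2\le CN\Big(1+\sum_{\tau<T}\tau\big(4^{-m(\tau)}+\rho^{2\tau}\big)\Big)\le CN\big(1+\varepsilon^{1-\theta}T^\theta\big).$$

**Step 3: Regret.** The difference $x-x^\star(w)$ is the state of the stable system $A+BK$ driven by $B(v+\zeta-v^\star(w))$. By Lemma 1,
$$J-J^\star\le C\|v+\zeta-v^\star(w)\|^2\le C\|v+\zeta-v^\star(\widehat w)\|^2+C\|w-\widehat w\|^2.$$
The last term is at most $CN\varepsilon\le CN\varepsilon^{1-\theta}T^\theta$. ∎

### B.2 Proof of Theorem 4.1

Use Lemma 3 with $s=\lfloor\kappa/12\rfloor$, or with $s=\lfloor\kappa/(12d)\rfloor$ on a grid. For large $\kappa$, we have $3\ell+2r_0+3\le\kappa$. In the two cases, respectively,
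$$\varphi\le24V(1)\frac{\log V(\kappa)}\kappa,\qquad\varphi\le\frac{48d^2}\kappa.$$
The exponent in Proposition 1 is at most $2\alpha=400\nu\chi\varphi$. Since $\varepsilon\le T$, increasing the exponent only weakens the bound. Enlarge $\kappa_0$ so that the resulting exponent is below one. The case $\varepsilon=0$ follows from monotonicity of $\mathrm{DR}^\star_\kappa$ by letting $\varepsilon\downarrow0$. ∎

## Appendix C: Proofs of the Lower Bounds

We construct disturbances that a group of nodes must react to before the optimal trajectory reveals them. We then show that the missing information must arrive through costly deviations from that trajectory. Subsystems are scalar in this appendix.

### C.1 Hidden Trajectories

A finitely supported sequence $\lambda:\mathbb Z\to\mathbb R^N$ defines
$$x_t=Q^{-1}(\lambda_t-A^\top\lambda_{t+1}),\quad u_t=-R^{-1}B^\top\lambda_{t+1},\quad w_t=x_{t+1}-Ax_t-Bu_t.\tag{7}$$
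If $\lambda$ is supported in $[2,T-2]$, these sequences solve (2). Thus $(x,u)$ is the optimal trajectory for $w$.

**Definition 3.** A *site* consists of a node set $\mathcal I$, its neighborhood $\mathcal U=\mathcal N^\kappa(\mathcal I)$, and $p\ge1$ trajectories of the form (7) such that:

- (H1) each has $w_t|_{\mathcal U}=0$ for all $t$;
- (H2) each has $x_t|_{\mathcal U}=0$ for $t\le0$ and $u_t|_{\mathcal I}=0$ for $t<0$;
- (H3) the $p$ vectors $u_0|_{\mathcal I}$ are linearly independent.

Let $\partial$ be the set of $j\in\mathcal U$ for which row $j$ of $A$ has a nonzero entry outside $\mathcal U$, or row $j$ of $B$ has a nonzero entry outside $\mathcal I$. Put $b=|\partial|$. The *footprint* of the site is the union of $\mathcal U$ and the spatial supports of its trajectories.

**Lemma 5.** Suppose Assumptions 1 and 2 hold, and the plant contains $k$ copies of a site with $b\ge1$ and disjoint footprints. For $T\ge T_0$ and $2^{-T}\le\varepsilon\le T$,
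$$\mathrm{DR}^\star_\kappa(T,\varepsilon)\ge c\,k\,\varepsilon^{\frac b{p+b}}T^{\frac p{p+b}}.$$
Here $c$ and $T_0$ depend only on the site and the constants in the assumptions.

*Proof.* **Step 1: The distribution.** Choose $t_0$ so that the sequences $\lambda$ of the site are supported in $[2-t_0,t_0-2]$. Let $\mathcal T=\{t_0,\dots,T-t_0\}$, and take $T_0$ large enough that $n=|\mathcal T|\ge T/2$.

For each copy and each $s\in\mathcal T$, draw an independent uniform vector $\xi_s\in[-c_1,c_1]^p$. Set $\xi_s=0$ for other $s$. Form $\widehat w$ by summing the disturbances of the site, delayed by $s$ and weighted by $\xi_s$. For a small constant $c_1$, we have $\|\widehat w\|_\infty\le1/2$.

Let $w=\widehat w+e$. On the set $\partial$ of each copy, the entries $e_t^j$ are independent and uniform on $[-\Delta,\Delta]$, where $\Delta=\frac12\sqrt{\varepsilon/T}$. All other entries are zero. Every realization is admissible.

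Fix a controller and one copy, and write $(\bar x,\bar u)=z^\star(\widehat w)$. By (H2) and (H3), $\bar x_t|_{\mathcal U}$ is a function of $\xi_{<t}$, and
$$\bar u_t|_{\mathcal I}=F\xi_t+(\text{a function of }\xi_{<t})\tag{8}$$
for a fixed injective matrix $F$. Define
$$D_t=\mathbb E\|(u_t-\bar u_t)|_{\mathcal I}\|^2,\qquad D_t'=\mathbb E\|(x_t-\bar x_t)|_{\mathcal U}\|^2,\qquad \eta=\frac1T\sum_{t=0}^{T-1}(D_t+D'_{t+1}).$$
We may assume $\eta<\infty$, since otherwise the regret is unbounded.

**Step 2: Information needed.** Let $Y_t=x_t|_\partial$. The predictions vanish on $\mathcal U$, and the disturbances vanish on $\mathcal U\setminus\partial$. By the definition of $\partial$ and induction on $t$, both $x_t|_{\mathcal U}$ and $u_t|_{\mathcal I}$ are functions of $Y_{\le t}$.

By (8), $\xi_t$ can therefore be estimated from $(Y_{\le t},\xi_{<t})$ with mean squared error at most $CD_t$. Write $\mathsf I$ for mutual information and $\mathsf h$ for differential entropy. The Gaussian maximum-entropy bound gives
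$$\mathsf I(\xi_t;Y_{\le t}\mid\xi_{<t})\ge\frac p2\log\frac c{D_t},\qquad t\in\mathcal T.\tag{9}$$

**Step 3: Information available.** Since $Y_0=0$, two applications of the chain rule give
$$\sum_{t\in\mathcal T}\mathsf I(\xi_t;Y_{\le t}\mid\xi_{<t})=\sum_{s=1}^T\sum_{t\ge s}\mathsf I(\xi_t;Y_s\mid\xi_{<t},Y_{<s})=\sum_{s=1}^T\mathsf I(\xi_{\ge s};Y_s\mid\xi_{<s},Y_{<s}).\tag{10}$$
Because $\bar x_s|_\partial$ is a function of $\xi_{<s}$,
$$\mathsf h(Y_s\mid\xi_{<s},Y_{<s})\le\frac b2\log(CD'_s).$$
The vector $e_{s-1}|_\partial$ is independent of $(\xi,\,Y_{<s},\,Y_s-e_{s-1}|_\partial)$, so
$$\mathsf h(Y_s\mid\xi,Y_{<s})\ge b\log(2\Delta).$$
Hence the $s$th term on the right of (10) is at most $\frac b2\log(CD'_s/\Delta^2)$.

**Step 4: Comparison.** Combining this with (9) and Jensen's inequality,
$$np\log(c/\eta)\le Tb\log(C\eta/\Delta^2).$$
Thus $\eta\ge c(\Delta^2)^{Tb/(np+Tb)}$. Since $n=T-O(1)$, the exponent is at most $b/(p+b)+C/T$. Since $\varepsilon\ge2^{-T}$, we have $\Delta^{2/T}\ge c$. It follows that $\eta\ge c(\varepsilon/T)^{b/(p+b)}$.

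Sum over the copies. By Lemma 1 and $z^\star(w)=z^\star(\widehat w)+z^\star(e)$,
$$\mathbb E[J-J^\star]\ge c\,\mathbb E\|z-z^\star(\widehat w)\|^2-C\,\mathbb E\|e\|^2\ge ckT(\varepsilon/T)^{\frac b{p+b}}-Ck\varepsilon.$$
For $\varepsilon\le c_2T$ with $c_2$ small, the second term is at most half the first. For $c_2T<\varepsilon\le T$, apply the bound at $c_2T$ and use monotonicity in $\varepsilon$. ∎

### C.2 Proof of Theorem 4.2

We construct a site on $\mathbb Z^d$. For a lattice plant, (7) reads
$$x_t=\lambda_t-A\lambda_{t+1},\quad u_t=-B\lambda_{t+1},\quad w_{t-1}=(I+A^2+B^2)\lambda_t-A(\lambda_{t-1}+\lambda_{t+1}).\tag{11}$$
At first we allow arbitrary functions on $\mathbb Z^d$, with no growth condition.

**Step 1: Solutions that start without warning.** Since $a_1\ne0$, the equation $Ah=g$ can be solved for any $g$ by recursion in the first coordinate. The values of $h$ on the hyperplanes $j_1\in\{0,1\}$ can be prescribed freely. Take any $h$ with $Ah=0$, and write $B=\beta A+b'I$.

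- If $b'\ne0$, set $\lambda_t=0$ for $t\le0$ and $\lambda_1=h$. Then $u_0=-b'h$.
- If $b'=0$, then $\beta\ne0$. Set $\lambda_t=0$ for $t<0$ and $\lambda_0=h$, and choose $\lambda_1$ with $A\lambda_1=h$. Then $u_0=-\beta h$.

In both cases, substitution in (11) gives $x_t=0$ for $t\le0$, and $u_t=w_t=0$ for $t<0$. Since $A$ is surjective, we can choose $\lambda_2,\lambda_3,\dots$ successively so that $w\equiv0$.

Let $\mathcal I=\{0,1\}\times\{1,\dots,s\}^{d-1}$. Since $h|_{\mathcal I}$ is arbitrary, we obtain $p=2s^{d-1}$ solutions with independent vectors $u_0|_{\mathcal I}$.

**Step 2: Finite support.** In the equation $w_{t-1}^j=0$, the coefficient of $\lambda_t^{j\pm2e_1}$ is $a_1^2+b_1^2\ne0$. Every other term has first coordinate within one of $j_1$ and time within one of $t$.

We can therefore solve $w\equiv0$ by recursion in space. Arbitrary data on the four hyperplanes $j_1\in\{-1,0,1,2\}$, given at all times, extend to a unique solution. Its value at $(t,j)$ depends only on data at times in $[t-|j_1|,\,t+|j_1|]$.

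Choose $\Omega=[-r,r]^d\supseteq\mathcal N^2(\mathcal U)$. For each solution from Step 1, replace its data after time $r+1$ by zero and extend again. On $\Omega$, the new solution agrees with the old one at times $t\le1$ and vanishes at times $t>2r+1$. Now set it to zero outside $\Omega$.

The result is finitely supported. It satisfies (H1) because (11) has range two. It satisfies (H2) and (H3) because these involve only values on $\mathcal N^1(\mathcal U)$ at times $t\le1$.

**Step 3: Counting.** We have $1\le b\le|\mathcal U|\le(2\kappa+2)(s+2\kappa)^{d-1}$. Choose $s$ large enough that $b\le(\kappa+2)p$. Then $p/(p+b)\ge1/(\kappa+3)$.

The footprint lies in $[-r-2,r+2]^d$. A grid with all sides at least $n_0=2r+7$ contains at least $cN$ disjoint translates of this cube, away from its boundary. Lemma 5 and $\varepsilon\le T$ complete the proof. ∎

### C.3 Proof of Proposition 2

Use the sites of Section C.2 and the distribution of Lemma 5, with $e=0$. By (8), every function of $\xi_{<t}$ has mean squared distance at least $c$ from $\bar u_t|_{\mathcal I}$, for $t\in\mathcal T$.

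(a) Since $w|_{\mathcal U}=0$, the input $u|_{\mathcal I}$ is deterministic. Hence $D_t\ge c$ for $t\in\mathcal T$.

(b) Let $u'$ be the output of the controllers in $\mathcal I$ when they are given $\bar x|_{\mathcal U}$ in place of $x|_{\mathcal U}$. Then $u'_t$ is a function of $\xi_{<t}$. Therefore
$$cT\le\mathbb E\|u'-\bar u|_{\mathcal I}\|^2\le2|\mathcal I|\Lambda^2\sum_tD'_t+2\sum_tD_t.$$

In both cases, sum over the $cN$ sites and apply Lemma 1(a). ∎

## Appendix D: Proof of Theorem 5.1

### D.1 Lower Bound

Take $\mathcal I=\{\kappa+2,\kappa+3\}$, so that $\mathcal U=\{2,\dots,2\kappa+3\}$. Then $\partial=\mathcal U\setminus\mathcal I$ and $b=2\kappa$.

The equations $((I+Q)h)^j=0$ for $2\le j\le N-1$ form a second-order recursion. They can be solved with $h|_{\mathcal I}$ arbitrary. Set $\lambda_1=Qh$ and $\lambda_t=0$ for $t\ne1$. The only nonzero terms in (7) are
$$x_1=h,\qquad u_0=-Qh,\qquad w_0=(I+Q)h.$$
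In particular, $u_0|_{\mathcal I}=h|_{\mathcal I}$. This gives a site with $p=2$, and Lemma 5 yields the exponent $2/(2+2\kappa)=1/(\kappa+1)$.

### D.2 Upper Bound

**Step 1: Reduction to partial sums.** The optimal input is $u_t^\star(w)=(I+Q)^{-1}w_t-w_t$. The Green's function formula for an invertible, irreducible, symmetric tridiagonal matrix gives numbers $g_i,g'_i$ with
$$\big((I+Q)^{-1}\big)_{ij}=g_{\min(i,j)}\,g'_{\max(i,j)}.$$
Let $\mu=(T/\varepsilon)^{1/(2\kappa+2)}\in[1,T]$, and define the integers
$$\mathsf L_t^i=\sum_{j\le i}\lfloor\mu^\kappa g_j\widehat w_t^j\rfloor,\qquad \mathsf R_t^i=\sum_{j\ge i}\lfloor\mu^\kappa g'_j\widehat w_t^j\rfloor.$$
From $\mathsf L^i_t$, $\mathsf R^i_t$ and $\widehat w^i_t$, node $i$ can compute its component of $u_t^\star(\widehat w)$ to within $C\mu^{-\kappa}$. For $|i-j|\le\kappa$, it can compute $\mathsf L^i_t-\mathsf L^j_t$ and $\mathsf R^i_t-\mathsf R^j_t$ from the predictions it sees.

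These integers have modulus at most $C_1\mu^\kappa$ for some $C_1\ge1$. Choose powers $m_0,\dots,m_{\kappa-1}$ of the first $\kappa$ primes, each in $[3C_1\mu,\,C\mu]$. Assign node $j$ the modulus $m_{j\bmod\kappa}$. By the Chinese remainder theorem, each of the integers is determined by its residues for the moduli of any $\kappa$ consecutive nodes.

**Step 2: The protocol.** Divide time into blocks of lengths $n_1=\lceil\log T\rceil$ and $n_{k+1}=n_k+\lfloor n_k/n_1\rfloor$. Then $O(\log^2T)$ blocks cover the horizon, and $n_{k+N}/n_k\le1+C/\log T$.

Write $\mathsf L^i[k]$ and $\mathsf R^i[k]$ for the data of block $k$. In forming these data, replace the predictions by zero in the first $N+1$ blocks and after the horizon. During each complete block $k$, node $j$ broadcasts
$$\mathsf L^j[k+N+1-j]+\mathsf R^j[k+j]\pmod{m_{j\bmod\kappa}},\tag{12}$$
with both vectors padded by zeros to length $n_{k+N}$.

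It does so by adjusting its input, modulo $\delta$, to a codeword from Lemma 2(a). Here $x^j_{t+1}-\widehat w^j_t=u^j_t+w^j_t-\widehat w^j_t$. Thus all nodes can transmit simultaneously, and each is decoded exactly throughout its $\kappa$-hop neighborhood.

It suffices to take $2^\beta=(C\mu)^{n_{k+N}/n_k}$, which is at most $C'\mu$ because $\mu\le T$. The signaling energy per node in one block is therefore at most $n_k\delta^2\le C\mu^2\varepsilon$.

**Step 3: Correctness.** We claim that, at the start of block $k$, node $i$ knows
$$\mathsf L^i[k']\ \text{ for }k'\le k+N+1-i,\qquad \mathsf R^i[k']\ \text{ for }k'\le k+i.$$
For $k=1$, all these vectors are zero.

For the induction step, node $i$ must learn $\mathsf L^i[k']$ with $k'=k+N+2-i$. This is immediate if $k'\le N+1$ or $i\le\kappa+1$. Otherwise, consider $j\in\{i-\kappa,\dots,i-1\}$. By (12), node $j$ sent $\mathsf L^j[k']+\mathsf R^j[k''+j]$ in block
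$$k''=k'-N-1+j\in[1,k].$$
Since $k''+j\le k+i$, node $i$ knows $\mathsf R^i[k''+j]$, and hence $\mathsf R^j[k''+j]$. It subtracts this vector and adds the known difference $\mathsf L^i[k']-\mathsf L^j[k']$. This gives $\mathsf L^i[k']$ modulo $m_{j\bmod\kappa}$. The $\kappa$ choices of $j$ determine $\mathsf L^i[k']$.

The argument for $\mathsf R^i$ follows by the reflection $i\mapsto N+1-i$, which proves the claim. In particular, each node knows the data of block $k$ when that block begins, and uses them to form its nominal input.

**Step 4: Regret.** By Lemma 1(a), $J-J^\star\le C\|u-u^\star(w)\|^2$. The initial blocks, rounding, signaling and prediction error contribute the four terms in
$$J-J^\star\le C\big(\log T+T\mu^{-2\kappa}+\mu^2\varepsilon\log^2T+\varepsilon\big).$$
Finally, $T\mu^{-2\kappa}=\mu^2\varepsilon=\varepsilon^{\kappa/(\kappa+1)}T^{1/(\kappa+1)}\ge\varepsilon\ge1$, which gives the stated bound. ∎
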